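\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\N}{\mathcal N}

\begin{document}

\title{Counting the Slow Steps: Sharp Rates for the Inexact Frank-Wolfe Method on Tame Non-Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a smooth non-convex problem, the Frank-Wolfe method with inexact gradient is known to reach a gap of at most $\epsilon$ within $O(\epsilon^{-2})$ iterations. We determine the worst-case complexity of the same method when the problem is definable in an o-minimal structure, as polynomial programs and smooth layer-aggregation models for multilayer graphs are. On compact convex sets the complexity is $\Theta(\epsilon^{-3/2})$, and the lower bound is attained by quadratic functions on a three-dimensional cylinder. On polytopes it is $\Theta(\epsilon^{-1})$ if the structure is polynomially bounded, and $\Theta(\epsilon^{-1}\log(1/\epsilon))$ otherwise. These bounds are non-asymptotic and uniform over definable families of problems. For a single problem they improve to $o(\epsilon^{-3/2})$, and to $O(\epsilon^{-1})$ on a polytope. Up to an arbitrarily small loss in the exponent, they extend to every $C^\infty$ objective, definable or not. The analysis allows any relative gradient error below one.
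\end{abstract}

\maketitle

\section{Introduction}

The Frank-Wolfe method \cite{FW,Jaggi} is a standard tool for smooth optimization over sets on which linear functions are cheap to minimize. It is often applied to non-convex objectives whose gradient can only be estimated. For instance, Venturini, Cristofari, Rinaldi and Tudisco \cite{VCRT} use it to learn how the layers of a multilayer graph should be aggregated. Their main theorem \cite[Theorem IV.2]{VCRT} bounds the best Frank-Wolfe gap after $n$ iterations by $O(n^{-1/2})$, so that $O(\epsilon^{-2})$ iterations give accuracy $\epsilon$. The latest analyses of the inexact method \cite{Hu,PRSV} reach the same order.

This is far from the $O(1/n)$ rate of the convex case. An iteration with gap about $\epsilon$ is only guaranteed to lower the objective by about $\epsilon^2$, and the usual proof allows such slow iterations to fill the whole range of the objective. If we only know that the gradient is Lipschitz continuous, this can really happen. However, most problems met in practice, including that of \cite{VCRT}, are written with finitely many arithmetic operations, exponentials and logarithms. They are \emph{tame}, that is, definable in an o-minimal structure, and the bounds above make no use of this fact.

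Here we show that on a tame problem the slow iterations are confined to a short set of objective values. With no change to the algorithm, the rate becomes $n^{-2/3}$ on every compact convex set and $1/n$ on every polytope. We prove these bounds uniformly over families of problems, identify exactly when uniformity costs a logarithm, and give matching lower bounds in dimensions two and three (Table~\ref{tab:rates}). We also raise the tolerated relative gradient error from $1/4$ to the optimal threshold $1$. The new constants depend on the family, and hence on the dimension. We do not claim a dimension-free improvement.

\begin{table}[h]
\caption{Number of iterations with Frank-Wolfe gap above $\epsilon$ on tame problems.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Feasible set & Refs.~\cite{VCRT,Hu,PRSV} & Uniformly over a family (sharp) & Single problem\\
\midrule
Compact convex & $O(\epsilon^{-2})$ & $\epsilon^{-3/2}$ & $o(\epsilon^{-3/2})$\\
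Polytope & $O(\epsilon^{-2})$ & $\epsilon^{-1}\log(1/\epsilon)$ & $O(\epsilon^{-1})$\\
Polytope, polynomially bounded structure & $O(\epsilon^{-2})$ & $\epsilon^{-1}$ & $O(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work on Non-Convex Frank-Wolfe Methods}

We first recall the available rates, and then the geometric ideas that our proofs borrow.

Lacoste-Julien \cite{LJ} proves the $O(n^{-1/2})$ rate with exact gradients. Venturini et al.\ \cite{VCRT} extend it to relative errors, in an error model adapted from Freund and Grigas \cite{FG}. Hu \cite{Hu} obtains $O(n^{-1/2})$ up to an additive error term. Palmieri et al.\ \cite{PRSV} prove $O(\epsilon^{-2})$ bounds for the inexact vanilla, away-step and pairwise methods, and apply them to bilevel problems. For convex objectives the rate is $O(1/n)$ \cite{Jaggi}, and Canon and Cullum \cite{CC} show that zigzagging prevents a better exponent. Our lower bounds use this zigzag to keep the steps short.

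Faster non-convex rates are known in other settings. Rinaldi and Zeffiro \cite{RZ} derive them from the Kurdyka-{\L}ojasiewicz inequality for Frank-Wolfe variants whose directions satisfy an angle condition, which vanilla directions need not satisfy. Aktas and Kroer \cite{AK} use that inequality for the maximization of strongly convex functions. Ou, Paudice and Wang \cite{OPW} study arbitrary algorithms on the cube $[0,1]^p$, with a different stationarity measure, and show that the optimal deterministic query exponent is $2(p-1)/(p+1)$ for $p\ge4$.

The closest result in spirit is due to Josz \cite{Josz}. For unconstrained gradient descent on a definable function with bounded gradient trajectories, he shows that the smallest gradient norm is $o(1/n)$. Measuring near-critical values, and passing from polynomials to smooth functions by Taylor approximation, are ideas of Yomdin \cite{Yomdin}. Following a curve of nearly critical points across the level sets, the \emph{talweg}, goes back to Kurdyka \cite{Kurdyka}; see also \cite{BDLM}, and \cite{DK} for bounds that are uniform in families. We apply this device to the Frank-Wolfe gap, which can be much smaller than the projected gradient. To our knowledge, the resulting estimates (Lemma~\ref{lem:sard}), the exponent $3/2$ and the logarithmic dichotomy are new.

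\section{Tame Constrained Problems}

\subsection*{Problem Set-up}

We study
\begin{equation}\label{eq:problem}
f^*=\min_{\theta\in S}f(\theta),
\end{equation}
where $S\subset\mathbb R^p$ is nonempty, compact and convex, with diameter at most $\Delta>0$. The function $f$ is differentiable near $S$, and $\nabla f$ is Lipschitz continuous on $S$ with constant $M>0$. Hence
\begin{equation}\label{eq:descent}
|f(y)-f(x)-\nabla f(x)^\top(y-x)|\le \tfrac M2\|y-x\|^2\qquad\forall\,x,y\in S.
\end{equation}
We write $\Lambda=M\Delta^2$. The Frank-Wolfe gap
\[
g(\theta)=\max_{y\in S}\nabla f(\theta)^\top(\theta-y)
\]
is continuous and nonnegative on $S$, and it vanishes exactly at the stationary points.

\subsection*{Definable Families}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\mathbb R^j$, called \emph{definable}. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of intervals. Throughout, points count as intervals. A function is definable if its graph is. The structure is \emph{polynomially bounded} if every definable function of one variable is bounded by a power of that variable near $+\infty$.

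The semialgebraic sets form a polynomially bounded structure, and so do the globally subanalytic sets, which cover every function analytic near a polytope \cite{DM}. The exponential generates an o-minimal structure $\mathbb R_{\exp}$ \cite{Wilkie}, and it is definable in every o-minimal structure that is not polynomially bounded \cite{Miller}. We use the following standard facts \cite{vdD,DM}.
\begin{itemize}
\item[(F1)] Sets and functions obtained from definable ones by first-order formulas are definable.
\item[(F2)] In a definable family of nonempty sets, one can select a point of each set as a definable function of the parameter.
\item[(F3)] In a definable family of real functions on intervals, each domain splits into a uniformly bounded number of points and open intervals, such that on each open interval the function is $C^1$ and either constant or strictly monotone. In particular, one-sided limits exist in $[-\infty,+\infty]$.
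\item[(F4)] In a definable family of bounded subsets of $\mathbb R$, the number of connected components is uniformly bounded. Thus their Lebesgue measure, denoted by $|\cdot|$, is a definable function of the parameter.
\end{itemize}

A family $\mathcal F=\{(f_\omega,S_\omega)\}_{\omega\in\Omega}$ of problems \eqref{eq:problem} is \emph{definable} if the set
\[
\{(\omega,\theta,f_\omega(\theta),\nabla f_\omega(\theta)):\omega\in\Omega,\ \theta\in S_\omega\}
\]
is definable. It is \emph{polyhedral} if, in addition, $S_\omega=\{\theta:s_i(\theta)\ge0,\ i=1,\dots,m\}$ for affine functions $s_i$ whose coefficients depend definably on $\omega$. A single definable problem is a family with one member. Another example is the family of \emph{all} problems \eqref{eq:problem} in $\mathbb R^p$ whose objective and $m$ inequality constraints are polynomials of degree at most $D$. A constant that depends only on this family depends only on $(p,m,D)$.

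\section{Faster Rates with Inexact Gradients}

We analyze the method of \cite{VCRT}, in which $\widetilde\nabla f$ denotes an estimate of $\nabla f$.

\medskip
\noindent\textbf{Algorithm 1.} Choose $\theta_0\in S$. For $n=0,1,\dots$:
\begin{enumerate}
\item find $\hat\theta_n\in\argmin_{\theta\in S}\widetilde\nabla f(\theta_n)^\top\theta$;
\item put $d_n=\hat\theta_n-\theta_n$ and $\tilde g_n=-\widetilde\nabla f(\theta_n)^\top d_n$, and stop if $\tilde g_n=0$;
\item choose $\eta_n\in(0,1]$ and put $\theta_{n+1}=\theta_n+\eta_nd_n$.
\end{enumerate}

\subsection{Convergence Analysis}

We need one condition on the estimates and one on the steps.

\begin{assumption}\label{as:error}
There is $\kappa\in[0,1)$ such that, at every iteration,
\[
|(\nabla f(\theta_n)-\widetilde\nabla f(\theta_n))^\top(\theta-\theta_n)|\le\kappa\,\tilde g_n\qquad\forall\,\theta\in S.
\]
\end{assumption}

\begin{assumption}\label{as:step}
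There is $\rho\in(0,1]$ such that, at every iteration,
\[
f(\theta_n)-f(\theta_{n+1})\ge\rho\,\bar\eta_n\tilde g_n,\qquad\text{where }\ \bar\eta_n=\min\Big(1,\frac{\tilde g_n}{M\|d_n\|^2}\Big).
\]
\end{assumption}

The theorem of \cite{VCRT} assumes both, and further requires $\eta_n\ge\bar\eta_n$ and $\kappa=\sigma/(1+\sigma)$ with $\sigma<1/3$, that is, $\kappa<1/4$. We call a finite or infinite run \emph{admissible} if the two assumptions hold at all its completed iterations. We let $\N(\epsilon)$ be the number of those iterations with $g(\theta_n)>\epsilon$. A bound on $\N(\epsilon)$ controls the whole run, and in particular it controls the best gap:
\[
n>\N(\epsilon)\quad\Longrightarrow\quad g_n^*:=\min_{0\le i\le n-1}g(\theta_i)\le\epsilon .
\]
Our main result follows. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\mathcal F$ be a definable family, and for $R\ge1$ put
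\[
\Phi(R)=\begin{cases}
R^{3/2}&\text{in general},\\
R\,(1+\log R)&\text{if $\mathcal F$ is polyhedral},\\
R&\text{if $\mathcal F$ is polyhedral and the structure is polynomially bounded}.
\end{cases}
\]
There is a constant $C$, depending only on $\mathcal F$, such that every admissible run on every member of $\mathcal F$ satisfies
\begin{equation}\label{eq:main}
\N(\epsilon)\le\frac C\rho\,\Phi\Big(\frac{M\Delta^2}{\epsilon}\Big)+\frac{10}\rho\log\Big(1+\frac{f(\theta_0)-f^*}{M\Delta^2}\Big)\qquad\forall\,\epsilon\in(0,M\Delta^2].
\end{equation}
Moreover, fix a problem definable in any o-minimal structure, together with $M$ and $\rho$. Then, uniformly over its admissible runs,
\[
\N(\epsilon)=o(\epsilon^{-3/2})\quad\text{and}\quad g_n^*=o(n^{-2/3}).
\]
If $S$ is a polytope, then $\N(\epsilon)=O(\epsilon^{-1})$ and $g_n^*=O(1/n)$.
\end{theorem}

The numerical data of the problem enter \eqref{eq:main} only through $M\Delta^2$ and, logarithmically, through $f(\theta_0)-f^*$. No {\L}ojasiewicz exponent or condition number of $S$ appears. The constant $C$ may be large. However, the dimension-free bound $\N(\epsilon)\le4\Lambda(f(\theta_0)-f^*)/(\rho\epsilon^2)$ also holds for every admissible run and $\epsilon\le\Lambda$, by \eqref{eq:decrease} below, so one can always take the smaller of the two.

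Since our estimates are uniform over families, they apply to all Taylor polynomials of a smooth function at once. This removes the need for $f$ to be definable, as shown in Appendix~\ref{app:smooth}.

\begin{corollary}\label{cor:smooth}
Let $S$ be definable, and let $f$ be any function of class $C^k$ near $S$, with $k\ge2$. Then admissible runs satisfy $\N(\epsilon)=O(\epsilon^{-3/2-(p-1)/k})$. If $S$ is a polytope, they satisfy $\N(\epsilon)=O(\epsilon^{-1-p/k})$. For $f\in C^\infty$ this gives $g_n^*\le n^{-2/3+o(1)}$ and $g_n^*\le n^{-1+o(1)}$, respectively.
\end{corollary}

It remains to enforce Assumption~\ref{as:step}. Given $\gamma,\delta\in(0,1)$, Armijo backtracking takes as $\eta_n$ the first of $1,\delta,\delta^2,\dots$ for which
\begin{equation}\label{eq:armijo}
f(\theta_n)-f(\theta_n+\eta_nd_n)\ge\gamma\,\eta_n\tilde g_n .
\end{equation}
The next lemma adapts \cite[Lemma IV.3]{VCRT} to the full range of $\kappa$. Its proof is in Appendix~\ref{app:step}.

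\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:error}, Armijo backtracking with $\gamma<1-\kappa$ satisfies Assumption~\ref{as:step} with $\rho=\gamma\min(1,2\delta(1-\kappa-\gamma))$. The step $\eta_n=(1-\kappa)\bar\eta_n$ satisfies it with $\rho=(1-\kappa)^2/2$. If $\kappa=1$ is allowed, it may happen that no step satisfies it.
\end{lemma}

\subsection{Implementation Details}

In practice one stops when $\tilde g_n\le\tau$, and uses estimates for which the left-hand side in Assumption~\ref{as:error} is at most $\kappa\tau$. This is also the setting of \cite{PRSV}. Forward differences with increment $h\le2\kappa\tau/(\sqrt p\,M\Delta)$ qualify if $\nabla f$ is $M$-Lipschitz on the $h$-neighborhood of $S$, because each coordinate then has error at most $Mh/2$. Before the stop, Assumption~\ref{as:error} holds and $g(\theta_n)>(1-\kappa)\tau$. With the steps of Lemma~\ref{lem:step}, the number of iterations is therefore bounded by Theorem~\ref{thm:main} with $\epsilon=(1-\kappa)\tau$, and the output has gap at most $(1+\kappa)\tau$.

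Consider now the model of \cite{VCRT}. The variable $\theta=(\alpha,\beta,\lambda)$ ranges over the product of two intervals and a simplex. The adjacency matrices of the $K$ layers are merged into
\[
A(\alpha,\beta)_{ij}=\Big(\sum_{l=1}^K\beta_l\,(A^{(l)}_{ij})^\alpha\Big)^{1/\alpha},
\]
with Laplacian $L(\alpha,\beta)$. The objective is the cross-entropy of the scores $(I+\lambda L(\alpha,\beta))^{-1}Y^{tr}$ on held-out labels, where $Y^{tr}$ encodes the training labels.

As in \cite{VCRT}, Lipschitz continuity of $\nabla f$ has to be assumed. It is not automatic, since $\beta_l^{1/\alpha}$ is singular at $\beta_l=0$ for $\alpha>1$. It holds, for example, if $\alpha$, $\lambda$ and all $\beta_l$ are given positive lower bounds, the union of the layers is connected, and each class has a training label. The scores are then positive and $f$ is analytic near $S$.

For given numbers of nodes, layers and classes, the instances that satisfy our smoothness hypotheses form a polyhedral family in $\mathbb R_{\exp}$, by (F1). On each of them, the $O(\tau^{-2})$ iterations of \cite{VCRT} thus become $O(\tau^{-1})$, at the same cost per iteration. Furthermore, \eqref{eq:main} holds with $\Phi(R)=R(1+\log R)$ and with one constant $C$ for all edge weights and labels.

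\section{Worst-Case Instances}

\subsection{Definable Instances}

We call a run \emph{standard} if the gradients are exact, each $\hat\theta_n$ is an extreme point of $S$, and each step satisfies \eqref{eq:armijo} for a fixed $\gamma\in(0,1/2]$. The last condition covers Armijo backtracking, the step $\bar\eta_n$ and, for quadratic objectives, exact line search. All our instances have the form
\begin{equation}\label{eq:product}
S=U\times[-1,1],\qquad f(u,z)=F(u)+\tfrac12z^2,\qquad\theta_0=(u_0,0).
\end{equation}
When $U$ is the unit disk of $\mathbb R^2$, we write $u=(x,y)$. The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
In each case below there is $c>0$, depending only on $\gamma$ and, in case (d), on $q$, such that the stated bound holds for all sufficiently small $\zeta>0$ and all standard runs on \eqref{eq:product}.
\begin{itemize}
\item[(a)] Let $U$ be the unit disk, $F(u)=-\frac12\|u\|^2+\zeta x$ and $u_0=(0,1)$. Then $g(\theta_n)\ge c\zeta^2$ for all $n\le c\zeta^{-3}$.
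\item[(b)] Let $U=[0,1]$, $F(u)=\zeta\log(u+\sqrt\zeta)$ and $u_0=1$. Then $g(\theta_n)\ge c\zeta$ for all $n\le c\zeta^{-1}\log(1/\zeta)$.
\item[(c)] Let $U=[0,1]$, $F(u)=\zeta u$ and $u_0=1$. Then $g(\theta_n)\ge c\zeta$ for all $n\le c\zeta^{-1}$.
\item[(d)] Let $U$ be the unit disk and $F(u)=-\frac12\|u\|^2+x^{q+1}/(q+1)$, with $q$ an odd positive integer. Let $\|u_0\|=1$ and $x_0=\zeta^{1/q}/2$. Then $g(\theta_n)\ge c\zeta^2$ for all $n\le c\zeta^{-3+1/q}$.
\end{itemize}
\end{theorem}

In (a)--(c) one can take $M=1$ and $\Delta=3$, and $f(\theta_0)-f^*$ stays bounded. The families (a) and (c) are semialgebraic, while (b) is definable in every structure that is not polynomially bounded. Hence, in every o-minimal structure, Theorem~\ref{thm:main} gives the exact worst-case order both for general and for polyhedral families. Case (c) is a form of the classical zigzag \cite{CC}.

In (d) only the starting point depends on $\zeta$. A single polynomial problem thus has runs with $\N(\epsilon)$ of order at least $\epsilon^{-3/2+1/(2q)}$. So the exponent $3/2$ in the second part of Theorem~\ref{thm:main} cannot be lowered either.

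\subsection{Non-Definable Instances}

The rate $n^{-1/2}$ is regarded as optimal for general smooth objectives \cite{Pokutta}. For completeness, Appendix~\ref{app:wild} verifies that the hypotheses of \cite{VCRT} alone allow no better exponent, even in a fixed dimension. Some additional hypothesis, such as tameness or higher smoothness, is therefore necessary.

\begin{proposition}\label{prop:wild}
There are $p$ and $M$ with the following property. For every integer $T\ge1$, some function with $M$-Lipschitz gradient on the unit ball of $\mathbb R^p$ has an admissible run with $\kappa=0$, $\rho=1$, $\eta_n\ge\bar\eta_n$, $f(\theta_0)-f^*\le1+M/2$ and $g_T^*\ge1/(2\sqrt T)$.
\end{proposition}

\section{Conclusion}

We have shown that the inexact Frank-Wolfe method needs at most order $\epsilon^{-3/2}$ iterations on tame non-convex problems, and that this order is attained. On polytopes it matches the convex rate, up to a logarithm that appears only in uniform bounds and only when the exponential is definable. This covers the smooth instances of the layer-aggregation model that motivated the question. The optimal dependence of the constants on the dimension and on the degree of the data is not determined here.

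\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof rests on an estimate for the set of objective values taken at points with small gap,
\[
V(t)=\{f(\theta):\theta\in S,\ g(\theta)\le t\}.
\]
Put $\Psi(R)=\Phi(R)/R$. This function is nondecreasing and at least $1$ on $[1,\infty)$.

\begin{lemma}\label{lem:sard}
There are $\nu$ and $C_0$, depending only on $\mathcal F$, such that for every member of $\mathcal F$ and every $t\in(0,\Lambda]$ the set $V(t)$ is a union of at most $\nu$ intervals and
\[
|V(t)|\le C_0\,t\,\Psi(\Lambda/t).
\]
For a fixed definable problem, $|V(t)|=o(\sqrt t)$ as $t\to0$, and $|V(t)|=O(t)$ if $S$ is a polytope.
\end{lemma}

\begin{proof}
We omit the parameter $\omega$. For $v$ in the compact interval $f(S)$, let
\[
\phi(v)=\min\{g(\theta):\theta\in S,\ f(\theta)=v\},
\]
so that $V(t)=\{v:\phi(v)\le t\}$. By (F1) and (F2), we can select a minimizer $\chi(v)$ definably in $(\omega,v)$, and a point $\bar\theta\in S$ definably in $\omega$.

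By (F3), there is $\nu=\nu(\mathcal F)$ such that $f(S)$ splits into at most $\nu$ points and open intervals with the following property. On each open piece $I$, the curve $\chi$ is $C^1$, and these functions are monotone: $\phi$, the coordinates of $\chi$, the function $\nabla f(\bar\theta)^\top\chi$ and, in the polyhedral case, $s_1\circ\chi,\dots,s_m\circ\chi$. In particular, $V(t)$ meets each piece in a possibly empty interval. This proves the first claim.

\emph{Step 1: general convex sets.} For $v,w\in V(t)$, inequality \eqref{eq:descent} gives
\begin{equation}\label{eq:chord}
v-w\le\nabla f(\chi(v))^\top(\chi(v)-\chi(w))+\tfrac M2\|\chi(v)-\chi(w)\|^2\le t+\tfrac M2\|\chi(v)-\chi(w)\|^2 .
\end{equation}
Let $I$ be an open piece. The coordinates of $\chi$ are monotone on $I$, so $\int_I\|\chi'\|\le p\Delta$. Let $J=I\cap V(t)$ and $\ell_J=\int_J\|\chi'\|$. Split $J$ into at most $1+\ell_J\sqrt{M/(2t)}$ intervals, over each of which $\chi$ has length at most $\sqrt{2t/M}$. By \eqref{eq:chord}, each of these intervals has length at most $2t$. Thus $|J|\le2t+\sqrt{2Mt}\,\ell_J$, and summing over the pieces gives
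\begin{equation}\label{eq:general}
|V(t)|\le2\nu t+\sqrt{2Mt}\int_{V(t)}\|\chi'(v)\|\,dv\le\nu\,(2+\sqrt2\,p)\sqrt{\Lambda t}.
\end{equation}
This is the claim for $\Psi(R)=\sqrt R$.

For a fixed problem, $\|\chi'\|$ is integrable on $f(S)$, and $|V(t)|\to0$ by \eqref{eq:general}. The integral in \eqref{eq:general} therefore tends to zero, and $|V(t)|=o(\sqrt t)$.

\emph{Step 2: polytopes.} We first cut $S$ so that the size of $\nabla f$ plays no role. For $x,y,z\in S$ we have
\begin{equation}\label{eq:osc}
|(\nabla f(x)-\nabla f(\bar\theta))^\top(y-z)|\le\Lambda .
\end{equation}
The function $\ell(y)=\max_{z\in S}\nabla f(\bar\theta)^\top(y-z)$ is affine, and it is nonnegative on $S$. Put
\[
s_0=2\Lambda-\ell,\qquad S'=\{y:s_i(y)\ge0,\ i=0,\dots,m\}\subset S,\qquad w_i=\max_{S'}s_i .
\]
By \eqref{eq:osc}, $S'$ contains every $x\in S$ with $g(x)\le\Lambda$. Again by \eqref{eq:osc},
\begin{equation}\label{eq:width}
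\nabla f(x)^\top(y-z)\le\ell(y)-\ell(z)+\Lambda\le3\Lambda\qquad\forall\,x\in S,\ \ y,z\in S'.
\end{equation}

Let $I$ be an open piece and let $J$ be the interior of $I\cap V(\Lambda)$. On $J$, each function $\sigma_i=s_i\circ\chi$, $i=0,\dots,m$, is $C^1$ and monotone, with values in $[0,w_i]$. Fix $v\in J$, put $x=\chi(v)$, and let $z^*$ minimize $\nabla f(x)^\top z$ over $S'$. Linear programming duality provides $\mu_0,\dots,\mu_m\ge0$ with $\nabla f(x)=\sum_i\mu_i\nabla s_i$ and $\mu_is_i(z^*)=0$ for all $i$. Consequently,
\[
\sum_{i=0}^m\mu_is_i(y)=\nabla f(x)^\top(y-z^*)\qquad\forall\,y\in S',
\]
and all terms on the left are nonnegative. Taking $y=x$ gives $\mu_i\sigma_i(v)\le g(x)=\phi(v)$. Taking a maximizer of $s_i$ and using \eqref{eq:width} gives $\mu_iw_i\le3\Lambda$. Hence, for every $t>0$,
\[
\mu_i\big(\sigma_i(v)+tw_i/\Lambda\big)\le\phi(v)+3t .
\]
Differentiating $f(\chi(v))=v$ yields $1=\sum_i\mu_i\sigma_i'(v)$. If $w_i=0$, then $\sigma_i$ vanishes on $J$ and contributes nothing. Therefore
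\[
\frac1{\phi(v)+3t}\le\sum_{i:\,w_i>0}\frac{|\sigma_i'(v)|}{\sigma_i(v)+tw_i/\Lambda}\qquad\forall\,v\in J.
\]
Since $\sigma_i$ is monotone with values in $[0,w_i]$, the integral of each summand over $J$ is at most $\log(1+\Lambda/t)$. With $C_1=\nu(m+1)$, summing over the pieces gives
\begin{equation}\label{eq:integral}
\int_{V(\Lambda)}\frac{dv}{\phi(v)+3t}\le C_1\log\Big(1+\frac\Lambda t\Big).
\end{equation}
For $t\le\Lambda$, the integrand is at least $1/(4t)$ on $V(t)\subset V(\Lambda)$. Thus
\begin{equation}\label{eq:log}
|V(t)|\le4C_1\,t\log(1+\Lambda/t),
\end{equation}
which proves the claim for $\Psi(R)=1+\log R$.

\emph{Step 3: polynomially bounded structures.} For $R\ge1$, let
\[
P(R)=\sup\ \frac R\Lambda\,|V(\Lambda/R)|,
\]
where the supremum runs over all $\omega\in\Omega$ and all constants $M,\Delta$ that are valid for $(f_\omega,S_\omega)$. By \eqref{eq:log}, $P(R)\le4C_1\log(1+R)$. By (F1) and (F4), $P$ is definable.

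Suppose that $P$ is unbounded. By (F3), it is then eventually continuous and strictly increasing to $+\infty$. Its inverse is definable and satisfies $P^{-1}(y)\ge e^{y/(4C_1)}-1$ for large $y$. This contradicts polynomial boundedness. So $P$ is bounded, which is the claim for $\Psi=1$.

\emph{Step 4: a fixed problem on a polytope, in any structure.} By Fubini's theorem and \eqref{eq:integral}, for $0<t<\Lambda$,
\[
\frac1{16}\int_t^\Lambda\frac{|V(u)|}{u}\,\frac{du}u\le\int_0^\Lambda\frac{|V(u)|}{(u+3t)^2}\,du=\int_{V(\Lambda)}\int_{\phi(v)}^\Lambda\frac{du}{(u+3t)^2}\,dv\le C_1\log\Big(1+\frac\Lambda t\Big).
\]
By (F3) and (F4), $|V(u)|/u$ has a limit in $[0,+\infty]$ as $u\downarrow0$. Dividing by $\log(\Lambda/t)$ and letting $t\downarrow0$ shows that this limit is at most $16C_1$. Hence $|V(t)|=O(t)$.
\end{proof}

We now count the iterations of an admissible run. Assumption~\ref{as:error} and the choice of $\hat\theta_n$ give $g(\theta_n)\le(1+\kappa)\tilde g_n\le2\tilde g_n$. Since $\|d_n\|\le\Delta$, Assumption~\ref{as:step} implies
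\begin{equation}\label{eq:decrease}
f(\theta_n)-f(\theta_{n+1})\ge\frac\rho4\min\Big(g(\theta_n),\frac{g(\theta_n)^2}\Lambda\Big).
\end{equation}
We treat large and small gaps separately.

\begin{itemize}
\item \emph{Iterations with $g(\theta_n)>\Lambda$.} The sequence $E_n=f(\theta_n)-f^*+\Lambda$ is nonincreasing and at least $\Lambda$. Applying \eqref{eq:descent} to $\theta_n$ and a global minimizer gives $f(\theta_n)-f^*\le g(\theta_n)+\Lambda/2$. At these iterations, therefore, $E_n\le\frac52g(\theta_n)$, and \eqref{eq:decrease} gives $E_{n+1}\le(1-\rho/10)E_n$. Their number is at most $(10/\rho)\log(E_0/\Lambda)$, which is the last term of \eqref{eq:main}.

\item \emph{Iterations with $t/2<g(\theta_n)\le t$, where $t\le\Lambda$.} Their objective values lie in $V(t)$. By \eqref{eq:decrease} and the monotonicity of $f(\theta_n)$, any two of these values differ by at least $\rho t^2/(16\Lambda)$. So, if $V(t)$ is covered by $\nu_t$ intervals of total length $L_t$, then
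\begin{equation}\label{eq:count}
\#\{n:t/2<g(\theta_n)\le t\}\le\nu_t+\frac{16\Lambda L_t}{\rho\,t^2}.
\end{equation}
\end{itemize}

Let $R=\Lambda/\epsilon$ and $t_j=2^{-j}\Lambda$. Every gap in $(\epsilon,\Lambda]$ lies in $(t_j/2,t_j]$ for some $j\ge0$ with $2^j<R$. By Lemma~\ref{lem:sard}, the count \eqref{eq:count} at $t=t_j$ is at most
\[
\nu+\frac{16C_0}\rho\,2^j\,\Psi(2^j)\le\frac{\nu+16C_0}\rho\,2^j\,\Psi(R).
\]
These powers $2^j$ sum to less than $2R$. This proves \eqref{eq:main} with $C=2(\nu+16C_0)$.

For a fixed problem, the last term of \eqref{eq:main} is bounded independently of $\theta_0$. By the last part of Lemma~\ref{lem:sard}, the count \eqref{eq:count} is $o(t^{-3/2})$ in general and $O(t^{-1})$ on a polytope, independently of the run. Summing over $t_j>\epsilon$ gives $\N(\epsilon)=o(\epsilon^{-3/2})$ and $\N(\epsilon)=O(\epsilon^{-1})$, respectively. The bounds on $g_n^*$ follow because $g_n^*\le\epsilon$ whenever $n>\N(\epsilon)$. \qed

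\section{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}

Inequalities \eqref{eq:decrease} and \eqref{eq:count} do not use definability, so it is enough to cover $V(t)$. Let $0<t\le\min(1,\Lambda)$ and $r=t^{1/k}$. Cover $S$ by $O(r^{-p})$ closed axis-parallel cubes $Q$ of side $r$ that meet $S$. Let $P_Q$ be the Taylor polynomial of $f$ of degree $k-1$ at a point of $S\cap Q$. There is $B$, independent of $t$ and $Q$, such that on the convex set $S\cap Q$
\[
|f-P_Q|\le Br^k,\qquad\|\nabla f-\nabla P_Q\|\le Br^{k-1},\qquad\|\nabla^2P_Q\|\le B .
\]

The problems $(P_Q,S\cap Q)$ belong to a single definable family, parametrized by the cube and by the coefficients of the polynomial. If $S$ is a polytope, this family is polyhedral and semialgebraic. Valid constants for these problems are $M'=1+B\sqrt p$ and $\Delta'=\sqrt p\,r$. Since $k\ge2$, we have $\Lambda'=M'pr^2\ge M't$.

If $\theta\in S\cap Q$ and $g(\theta)\le t$, then the gap of $(P_Q,S\cap Q)$ at $\theta$ is at most $t+Br^{k-1}\Delta'=M't$. By Lemma~\ref{lem:sard}, the values of $P_Q$ at such points lie in $O(1)$ intervals. Their total length is $O(r\sqrt t)$ in general and $O(t)$ for a polytope. Extending each interval by $Bt$ on both sides covers the corresponding values of $f$. Both length bounds are preserved, because $t\le r\sqrt t$.

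Hence $V(t)$ is covered by $O(r^{-p})$ intervals of total length $O(r^{1-p}\sqrt t)$, or $O(r^{-p}t)$ for a polytope. The count \eqref{eq:count} is then $O(t^{-3/2-(p-1)/k})$, or $O(t^{-1-p/k})$, respectively. By \eqref{eq:decrease}, only $O(1)$ iterations have gap above $\min(1,\Lambda)$. Summing over $t=2^{-j}\min(1,\Lambda)>\epsilon$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Assumption~\ref{as:error} at $\theta=\hat\theta_n$ gives $-\nabla f(\theta_n)^\top d_n\ge(1-\kappa)\tilde g_n$. By \eqref{eq:descent},
\[
f(\theta_n)-f(\theta_n+\eta d_n)\ge\eta(1-\kappa)\tilde g_n-\tfrac M2\eta^2\|d_n\|^2\qquad\forall\,\eta\in[0,1].
\]
Thus \eqref{eq:armijo} holds for every step in $(0,1]$ that does not exceed $2(1-\kappa-\gamma)\tilde g_n/(M\|d_n\|^2)$. Backtracking therefore returns $\eta_n\ge\min(1,2\delta(1-\kappa-\gamma))\bar\eta_n$, and \eqref{eq:armijo} gives the first value of $\rho$. The step $(1-\kappa)\bar\eta_n$ satisfies \eqref{eq:armijo} with $\gamma=(1-\kappa)/2$, which gives the second.

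For the last claim, let $S$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. Take $f(x,y)=-x$, $\theta_n=(0,0)$ and $\widetilde\nabla f(\theta_n)=(-1,-2)$. Then $d_n=(0,1)$, $\tilde g_n=2$, and the error bound holds with $\kappa=1$. However, $f$ is constant along $d_n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\theta_n=(u_n,z_n)$ and $\hat\theta_n=(\hat u_n,\hat z_n)$. Since $\hat\theta_n$ is an extreme point, $\hat z_n=\pm1$, and its sign is opposite to that of $z_n$ when $z_n\ne0$. Hence
\[
g(\theta_n)=G_n+|z_n|(1+|z_n|),\qquad G_n=\nabla F(u_n)^\top(u_n-\hat u_n)\ge0 .
\]
We first show that the coordinate $z$ forces short steps. For every $B>0$,
\begin{equation}\label{eq:brake}
|z_n|\le\frac B\gamma\ \text{ and }\ F(u_n)-F(u_{n+1})\le B\eta_n\quad\Longrightarrow\quad\eta_n\le\frac{2B}\gamma\ \text{ and }\ |z_{n+1}|\le\frac B\gamma .
\end{equation}
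Indeed, put $s=|z_n|$, so that $|z_{n+1}|=|\eta_n(1+s)-s|$. Condition \eqref{eq:armijo} implies
\[
B\eta_n+\eta_ns(1+s)-\tfrac12\eta_n^2(1+s)^2\ge\gamma\,\eta_ns(1+s).
\]
Thus $\eta_n(1+s)\le2B+2(1-\gamma)s\le2B/\gamma$. As $\gamma\le1/2$, it also follows that
\[
-s\le\eta_n(1+s)-s\le2B+(1-2\gamma)s\le B/\gamma .
\]
This proves \eqref{eq:brake}.

\emph{Cases (a) and (d).} In both cases $F(u)=-\frac12\|u\|^2+W(x)$ with $W$ convex on $\mathbb R$. For small $\zeta$,
\[
b\zeta\le W'\le\zeta\quad\text{on}\quad J=[x_0-r,x_0+r]\subset[-\tfrac12,\tfrac12],
\]
where $(b,r)=(1,\frac12)$ in (a) and $(b,r)=(4^{-q},\zeta^{1/q}/4)$ in (d). Assume also $\zeta\le1/9$, and put $a_n=1-\|u_n\|^2$ and $B=15\zeta^2$. We prove by induction that, for $n\le\gamma r/(90\zeta^3)$,
\begin{equation}\label{eq:invariant}
a_n\le9\zeta^2,\qquad|z_n|\le B/\gamma,\qquad|x_n-x_0|\le90n\zeta^3/\gamma .
\end{equation}
This is clear for $n=0$. Suppose it holds at an index $n$ in this range, so that $x_n\in J$. Let
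\[
\pi_n=-\nabla F(u_n)=u_n-(W'(x_n),0).
\]
Then $1-2\zeta\le1-a_n-\zeta\le\|\pi_n\|\le1+\zeta\le10/9$, and $\hat u_n=\pi_n/\|\pi_n\|$. It follows that
\[
D_n:=\|\hat u_n-u_n\|\le\big|1-\|\pi_n\|\big|+\zeta\le3\zeta,
\]
and
\[
G_n=\|\pi_n\|\,(1-\hat u_n^\top u_n)=\tfrac12\|\pi_n\|\,(a_n+D_n^2)\le10\zeta^2 .
\]
By convexity of $W$,
\[
F(u_n)-F(u_{n+1})\le\eta_nG_n+\tfrac12\eta_n^2D_n^2\le B\eta_n .
\]
Now \eqref{eq:brake} gives $|z_{n+1}|\le B/\gamma$ and $|x_{n+1}-x_n|\le\eta_nD_n\le90\zeta^3/\gamma$. Finally,
\[
a_{n+1}=(1-\eta_n)a_n+\eta_n(1-\eta_n)D_n^2\le9\zeta^2,
\]
which completes the induction.

For the indices covered by \eqref{eq:invariant}, we have $y_n^2\ge1-9\zeta^2-\frac14\ge\frac12$. Moreover, $D_n$ is at least the distance from $u_n$ to the line $\mathbb R\pi_n$, which equals $W'(x_n)|y_n|/\|\pi_n\|$. Therefore
\[
g(\theta_n)\ge G_n\ge\frac{W'(x_n)^2y_n^2}{2\|\pi_n\|}\ge\frac{b^2\zeta^2}5\qquad\text{for all }n\le\frac{\gamma r}{90\zeta^3}.
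\]
Substituting the values of $b$ and $r$ proves (a) and (d).

\emph{Case (b).} Here $\hat u_n=0$ and $u_{n+1}=(1-\eta_n)u_n$. From $f(\theta_n)\le f(\theta_0)$ we get $z_n^2/2\le F(1)-F(0)=\zeta\log(1+\zeta^{-1/2})$. For small $\zeta$ this gives $|z_n|\le1/4$ for all $n$, and so $\eta_n\le|z_{n+1}-z_n|\le1/2$. Hence
\[
F(u_n)-F(u_{n+1})\le-\zeta\log(1-\eta_n)\le2\zeta\eta_n .
\]
Applying \eqref{eq:brake} inductively with $B=2\zeta$ gives $\eta_n\le4\zeta/\gamma$, and thus $u_n\ge\exp(-8n\zeta/\gamma)$. For $n\le\gamma\log(1/\zeta)/(16\zeta)$ we obtain $u_n\ge\sqrt\zeta$, and then $G_n=\zeta u_n/(u_n+\sqrt\zeta)\ge\zeta/2$.

\emph{Case (c).} Again $u_{n+1}=(1-\eta_n)u_n$, and \eqref{eq:brake} applies with $B=\zeta$. So $u_n\ge1-2n\zeta/\gamma$, and $G_n=\zeta u_n\ge\zeta/2$ for $n\le\gamma/(4\zeta)$. \qed

\section{Proof of Proposition~\ref{prop:wild}}\label{app:wild}

We use two classical results. By Assouad's embedding theorem \cite{Assouad}, there are $p$, $b\in(0,\frac12]$ and $\Gamma:[0,1]\to\mathbb R^p$ with $\Gamma(0)=0$ and
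\[
b|s-t|^{1/2}\le\|\Gamma(s)-\Gamma(t)\|\le\tfrac12|s-t|^{1/2}\qquad\forall\,s,t\in[0,1].
\]
The Whitney-Glaeser extension theorem \cite{Glaeser} concerns values $f_i$ and vectors $\xi_i$ prescribed at finitely many points $\theta_i\in\mathbb R^p$. If
\[
\|\xi_i-\xi_j\|\le L\|\theta_i-\theta_j\|,\qquad|f_i-f_j-\xi_j^\top(\theta_i-\theta_j)|\le L\|\theta_i-\theta_j\|^2\qquad\forall\,i,j,
\]
then some $f$ on $\mathbb R^p$ with $c_pL$-Lipschitz gradient has $f(\theta_i)=f_i$ and $\nabla f(\theta_i)=\xi_i$, where $c_p$ depends only on $p$.

Put $\zeta=T^{-1/2}$ and $\theta_n=\Gamma(n/T)$ for $0\le n\le T$, so that $\|\theta_n\|\le1/2$. For $n<T$, let $\hat\theta_n$ be the point where the ray from $\theta_n$ through $\theta_{n+1}$ meets the unit sphere. Prescribe $f_n=-n\zeta^2$, $\xi_n=-\zeta\hat\theta_n$ for $n<T$, and $\xi_T=0$. Since $\|\theta_i-\theta_j\|\ge b\zeta|i-j|^{1/2}$, the extension conditions hold with $L=2/b^2$. Let $f$ be an extension, and take $M=\max(2c_p/b^2,9/b)$.

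For $n<T$, the point $\hat\theta_n$ minimizes $\nabla f(\theta_n)^\top\theta$ over the unit ball, and $\theta_{n+1}$ lies between $\theta_n$ and $\hat\theta_n$. So these points form a run with exact gradients. We have
\[
g(\theta_n)=\zeta(1-\hat\theta_n^\top\theta_n)\in[\zeta/2,\,3\zeta/2],\qquad\|d_n\|\in[1/2,\,3/2].
\]
It follows that
\[
\bar\eta_n\le\frac{6\zeta}M\le\frac{2b\zeta}3\le\eta_n,\qquad\bar\eta_n\,g(\theta_n)\le\frac{9\zeta^2}M\le\zeta^2=f(\theta_n)-f(\theta_{n+1}).
\]
The run is therefore admissible with $\rho=1$, and $g_T^*\ge\zeta/2$. Finally, \eqref{eq:descent} at $\theta_0=0$ gives $f(\theta_0)-f^*\le\zeta+M/2\le1+M/2$. \qed

\end{document}
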